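# Reading the last digits: Can wide sigmoid networks be learned efficiently from noise-free examples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn one-hidden-layer networks from random examples typically need non-degenerate weights or exponential time. The classical lower bounds for natural input distributions, however, concern only restricted algorithms or noisy labels. We resolve the noise-free case for sigmoid networks whose hidden weights and inputs are fixed-point numbers of logarithmic length. Every such network, with $d$ inputs and $k$ hidden units, can be recovered exactly in polynomial time from $O(k^2d^2)$ random examples whose labels are accurate to polynomially many bits. The weights may be arbitrarily degenerate, and the input distribution may be any slightly smoothed one. The result also covers tanh, SiLU, SwiGLU and softplus layers. In detail, (i) we recover arbitrary linear forms from their unordered values on low-precision inputs; (ii) we extract these values from a single label, which gives the learning algorithm; and (iii) we show that noise-tolerant statistical algorithms need exponential resources on the same class, and that four natural strengthenings of our theorem would each solve the junta problem. The proofs use (i) exact linear algebra on implicit tensors, (ii) a transcendence measure of $e$ together with lattice reduction, and (iii) explicit reductions.

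## 1 Introduction

Learning a network with one hidden layer from random examples is a basic test case for the theory of neural networks. Tensor methods solve it in polynomial time when the weight vectors, or their low-order tensor powers, are robustly linearly independent [JSA15, ATV21]. Without such a condition, the running time is exponential in the norm of the weights [GKKT17, VW19] or in the width [DK24], or the learner must choose its own inputs [CKM21].

The usual evidence that this cost is unavoidable has two gaps. First, the superpolynomial lower bounds for sigmoid networks on Gaussian or log-concave inputs hold for restricted kinds of statistical queries [SVWX17, GGJKK20, DKKZ20]. Second, the cryptographic lower bounds for Gaussian inputs use either label noise [SZB21] or a second hidden layer [CGKM22]. These works leave two questions open:

> *Can one-hidden-layer networks of arbitrary width, with no condition on the geometry of their weights, be learned in polynomial time from noise-free random examples?* (Q1)
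>
> *If they can, which features of the problem make this possible?* (Q2)

We study these questions when hidden weights and inputs are quantized, that is, when they lie in a polynomially bounded range on a grid of inverse-polynomial spacing. Every network with polynomially bounded real weights is within inverse-polynomial distance of such a network on a bounded domain. The class therefore retains the degenerate configurations behind the lower bounds above. Our answers are:

> *Yes, for the sigmoid and several related activations. The network can even be recovered exactly.* (A1)
>
> *The choice of activation, the precision of the labels and a small amount of randomness in the inputs. Unless juntas are efficiently learnable, each of these is needed.* (A2)

Question (Q1) is most often posed for real weights and continuous Gaussian inputs. We settle its fixed-point form and do not resolve the continuous one.

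**Statement of results.**

(i) **Correspondence retrieval at low precision.** Suppose that for each random input we see the absolute values of $k$ unknown integer affine forms, in an unknown order. We recover the forms up to sign in polynomial time (Theorem 6 and Lemma 7). No independence condition is needed, and $\log_2 k+O(1)$ random bits per input coordinate suffice.

(ii) **Exact learning of fixed-point networks.** One accurate label reveals the unordered absolute preactivations of the hidden layer (Lemma 9). Together with (i), this recovers every fixed-point sigmoid, tanh, SiLU, GLU or SwiGLU network in polynomial time (Theorem 11). The method extends to softplus networks and to the first layer of certain deep networks (Corollaries 12 and 13).

(iii) **Limits of efficient learning.** The same class requires exponentially many statistical queries that are Lipschitz in the label, even for uniform inputs (Theorem 14). Logarithmic juntas would be learnable in polynomial time if Theorem 11 extended to Boolean inputs, to ReLU units, to short labels or to long hidden weights (Theorem 15).

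**Comparison with previous work.** To our knowledge, Theorem 11 is the first exact recovery guarantee from random examples that is polynomial in the dimension, the width and the weight magnitude simultaneously, and needs no non-degeneracy condition. Lattice reduction was used in [SZB21] to bypass statistical query lower bounds for a single periodic neuron.

The problem in (i) is the correspondence retrieval problem of [AHSS17], with signs hidden as well. That work gives a lattice algorithm for continuous Gaussian inputs and a moment algorithm for linearly independent vectors. Neither applies here, since the first relies on anticoncentration at exponentially small scales and we allow any width. We store the spans of tensor powers implicitly, an idea used in [LL22, DK25] and related to the layerwise linear algebra of [RS05]. The algorithms in [LL22, DK25] estimate moments statistically, at a cost exponential in their order. Our new step determines each moment tensor from an exact linear system of polynomial size, so that we can reach order $2k$.

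Our decoding lemma extends an argument of Reinhart and De les Coves [RD26, Appendix A.2] from polynomials in $e$ to rational functions of $e^{1/q}$. They combine the transcendence measure of [Cij74] with lattice reduction to recover the energy degeneracies of an Ising system from its partition function. The use of lattices to find such relations goes back to [LLL82, KLL88], and the use of complex poles to identify sigmoid networks appears in [Fef94].

On the negative side, [DSV23] proves cryptographic hardness for one-hidden-layer ReLU networks under smoothed input distributions, and [GT26] studies limits of learning tanh networks at finite precision. The results in (iii) adapt standard constructions to our setting and serve to locate the boundary of Theorem 11.

**Structure of the paper.** Section 2 defines the model. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 discusses what remains open. Appendix A contains the number-theoretic tools.

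## 2 Fixed-point networks and noise-free examples

We define the networks in Section 2.1 and the data in Section 2.2.

### 2.1 Networks and reduced forms

Let $d,k,q,W,B,L$ be positive integers known to the learner, and put
$$n=d+1,\qquad N=d+k+q+W+B+L .$$
Inputs are vectors $x\in\{-B,\dots,B\}^d$, and $\bar x=(1,x)\in\mathbb Z^n$. A list of rational numbers has *height at most $H$* if it can be written with a common denominator so that this denominator and all numerators have absolute value at most $H$. Let $\sigma(t)=1/(1+e^{-t})$.

**Definition 1 (fixed-point network).** A **fixed-point network** of width $k$ is a function
$$f(x)=a_0(x)+\sum_{j=1}^k a_j(x)\,\sigma\!\left(\frac{u_j\cdot\bar x}{q}\right).$$
The **gates** $u_j$ lie in $\{-W,\dots,W\}^n$. The $a_j$ are polynomials of degree at most two whose coefficients jointly have height at most $2^L$.

The first entry of a gate is its bias, and $q$ absorbs the grid spacings of both weights and inputs. Running times are measured against $N$. Thus hidden weights and inputs have $O(\log N)$ bits, whereas output weights may have polynomially many bits.

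**Example 2 (common layers).** Constant $a_j$ give sigmoid networks, and hence tanh networks, since $\tanh t=2\sigma(2t)-1$. Taking $a_j$ proportional to $u_j\cdot\bar x$ gives SiLU networks. Affine $a_j$ give GLU layers, and products of $u_j\cdot \bar x$ with affine functions give SwiGLU layers.

It is convenient to work with the odd function $\tau=2\sigma-1$.

**Definition 3 (reduced form).** A **reduced form** is an expression
$$f(x)=c_0(x)+\sum_{j=1}^{\kappa}c_j(x)\,\tau\!\left(\frac{u_j\cdot\bar x}{q}\right),\qquad 0\le\kappa\le k, \tag{2.1}$$
in which the gates are nonzero, $u_i\neq\pm u_j$ for $i\ne j$, and none of $c_1,\dots,c_\kappa$ is identically zero.

Every fixed-point network has a reduced form whose $c_j$ are polynomials of degree at most two. To obtain it, substitute $\sigma=(1+\tau)/2$, delete zero gates, merge gates that agree up to sign, and delete zero coefficients. For every input $x$, the list $c_0(x),\dots,c_\kappa(x)$ then has height $2^{\mathrm{poly}(N)}$.

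### 2.2 Input distributions and examples

**Definition 4 (spread distribution).** A distribution $\mu$ on the inputs is **$\alpha$-spread** if every nonzero polynomial $p$ satisfies
$$\Pr_{x\sim\mu}[p(x)=0]\le\alpha\deg p .$$

**Example 5 (spread distributions).** Suppose that the coordinates are independent and that each takes any given value with probability at most $\alpha$. Then $\mu$ is $\alpha$-spread, by the Schwartz–Zippel induction. Indeed, let $p$ have degree $l$ in $x_d$. Its leading coefficient in $x_d$ vanishes with probability at most $\alpha(\deg p-l)$. If it does not vanish, at most $l$ values of $x_d$ are roots.

After rescaling to integers, this covers uniform distributions on grids with at least $1/\alpha$ points per axis. It also covers the standard Gaussian conditioned on $[-R,R]^d$, for $R\ge1$, and rounded to multiples of $\alpha$. Mixtures of $\alpha$-spread distributions are $\alpha$-spread. Hence *any* distribution on bounded integer vectors becomes $\alpha$-spread when each coordinate receives independent noise that is uniform on $\lceil1/\alpha\rceil$ consecutive integers.

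A *$\nu$-bit example* is a pair $(x,y)$, where $x\sim\mu$ and $y$ is any multiple of $2^{-\nu}$ with $|y-f(x)|\le2^{-\nu}$. Inputs of different examples are independent. The learner does not know $\mu$.

## 3 Correspondence retrieval at low precision

This section assumes that the unordered preactivations are available and shows how to find the gates. Section 3.1 confines each moment tensor to a small linear space. Section 3.2 computes these spaces one after another, and Section 3.3 bounds the number of inputs needed.

**Results (informal).** *Any $\kappa$ nonzero integer vectors $u_j$ can be recovered up to sign, in polynomial time, from the multisets $\{|u_j\cdot\bar x|\}_j$ on $O(\kappa^2n^2)$ random inputs (Theorem 6 and Lemma 7).*

### 3.1 Moment tensors lie in small spaces

Fix nonzero $u_1,\dots,u_\kappa\in\{-W,\dots,W\}^n$. For $r\ge0$ define
$$V_r=\operatorname{span}_{\mathbb Q}\{u_j^{\otimes r}: 1\le j\le\kappa\},\qquad M_r=\sum_{j=1}^\kappa u_j^{\otimes(2r+2)},$$
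where $V_0=\mathbb Q$. Let $\mathcal S_r$ be the space of fully symmetric tensors in $V_r\otimes\mathbb Q^n\otimes\mathbb Q^n\otimes V_r$. Then
$$M_r\in\mathcal S_r,\qquad \dim\mathcal S_r\le\kappa^2n^2 .$$

Let $\mathcal P_r$ be the space of polynomials $x\mapsto\langle S,\bar x^{\otimes(2r+2)}\rangle$ with $S\in\mathcal S_r$. A symmetric tensor is determined by its homogeneous polynomial, and a homogeneous polynomial is determined by setting its first variable to one. Hence the map $\mathcal S_r\to\mathcal P_r$ is injective.

The unordered data give one linear measurement of $M_r$ per input:
$$\langle M_r,\bar x^{\otimes(2r+2)}\rangle=\sum_j|u_j\cdot\bar x|^{2r+2}. \tag{3.1}$$
We say that a set $X$ of inputs *determines* a linear space of polynomials if no nonzero member of the space vanishes on all of $X$.

### 3.2 The retrieval algorithm

**Theorem 6 (correspondence retrieval).** *Suppose that $X$ determines $\mathcal P_0,\dots,\mathcal P_{\kappa-1}$. Given $X$, $W$ and the multisets $\{|u_j\cdot\bar x|\}_{j\le\kappa}$ for $x\in X$, a deterministic algorithm finds $u_1,\dots,u_\kappa$, up to order and signs, in time $\mathrm{poly}(n,\kappa,|X|,\log W,\log B)$.*

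*Proof.* For $r=0,\dots,\kappa-1$, we use $V_r$ to compute $M_r$, and then use $M_r$ to compute $V_{r+1}$. The tensors are never written out in full.

**Representing $V_r$.** Let $e_1,\dots,e_n$ be the standard basis of $\mathbb Q^n$. We maintain a basis $(v^r_a)_a$ of $V_r$, starting from $v^0_1=1$. It is stored through rational matrices $C_1,\dots,C_r$, each with at most $\kappa n$ rows and $\kappa$ columns, such that
$$v^s_a=\sum_{b,i}C_s[(b,i),a]\;v^{s-1}_b\otimes e_i\qquad(1\le s\le r). \tag{3.2}$$
We also maintain the following invariant.

> (∗) There are index words $\omega^r_a\in\{1,\dots,n\}^r$ such that the $a$-th coordinate of any $v\in V_r$ in this basis is the tensor entry $v[\omega^r_a]$.

For $r=0$ it holds with the empty word.

For a square matrix $G$ indexed by pairs $(a,i)$, put
$$S(G)=\sum_{a,i,b,l}G[(a,i),(b,l)]\;v^r_a\otimes e_i\otimes e_l\otimes v^r_b .$$
This is a linear bijection onto $V_r\otimes\mathbb Q^n\otimes\mathbb Q^n\otimes V_r$. Let $g_j$ be the coordinate vector of $u_j^{\otimes(r+1)}$ in the basis $(v^r_a\otimes e_i)$ of $V_r\otimes\mathbb Q^n$. Then
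$$M_r=S(G_r),\qquad G_r=\sum_jg_jg_j^{\mathsf T}. \tag{3.3}$$

**Imposing symmetry.** We claim that $S(G)\in\mathcal S_r$ is equivalent to polynomially many explicit linear equations in $G$. For $r=0$ they are $G=G^{\mathsf T}$.

Let $r\ge1$. Every tensor in $V_r$ is symmetric. So $S(G)$ is already invariant under permutations of its first $r$ slots and of its last $r$ slots. Adjacent transpositions generate the symmetric group. Therefore $S(G)$ is fully symmetric exactly when it is also invariant under permutations of the four slots $r,r+1,r+2,r+3$.

Expand the left factor $v^r_a$ by (3.2). By symmetry of $v^r_b$, the right factor has the expansion
$$v^r_b=\sum_{b',l'}C_r[(b',l'),b]\,e_{l'}\otimes v^{r-1}_{b'}.$$
Thus, with respect to the linearly independent tensors $v^{r-1}_{a'}\otimes e_{i'}\otimes e_i\otimes e_l\otimes e_{l'}\otimes v^{r-1}_{b'}$, the tensor $S(G)$ has coordinates
$$\widehat G[a',i',i,l,l',b']=\sum_{a,b}C_r[(a',i'),a]\;G[(a,i),(b,l)]\;C_r[(b',l'),b].$$
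The required invariance says that $\widehat G$ is symmetric in its four middle indices. This amounts to $O(\kappa^2n^4)$ linear equations, proving the claim.

**Imposing the data.** For $z\in\mathbb Z^n$, put $\psi^s_a(z)=\langle v^s_a,z^{\otimes s}\rangle$. By (3.2), these numbers obey
$$\psi^0_1(z)=1,\qquad \psi^s_a(z)=\sum_{b,i}C_s[(b,i),a]\,\psi^{s-1}_b(z)\,z_i .$$
Let $\phi_r(z)$ be the vector with entries $\psi^r_a(z)z_i$. Then
$$\langle S(G),z^{\otimes(2r+2)}\rangle=\phi_r(z)^{\mathsf T}G\,\phi_r(z). \tag{3.4}$$
To the symmetry equations we add
$$\phi_r(\bar x)^{\mathsf T}G\,\phi_r(\bar x)=\sum_j|u_j\cdot\bar x|^{2r+2}\qquad(x\in X).$$
By (3.1), $G_r$ solves the combined system. The difference of two solutions gives an element of $\mathcal S_r$ whose polynomial vanishes on $X$. That polynomial is zero because $X$ determines $\mathcal P_r$, and so the difference is zero. Hence solving the system yields $G_r$.

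**Passing to $V_{r+1}$.** By (3.3), $w^{\mathsf T}G_rw=\sum_j(g_j\cdot w)^2$. The kernel of $G_r$ is therefore the orthogonal complement of the $g_j$, and its column space is their span. This span is $V_{r+1}$, written in the basis $(v^r_a\otimes e_i)$.

Let $C_{r+1}$ consist of the nonzero columns of the reduced column echelon form of $G_r$. Its pivot rows form an identity matrix. The new coordinates of a tensor $v\in V_{r+1}$ are thus its old coordinates at the pivot rows $(a,i)$. By (∗), these are the entries of $v$ at the concatenated words $\omega^r_a\,i$. So (∗) holds for $r+1$.

**Bounding the bit length.** By (∗), every entry of $g_j$ is a product of $r+1$ entries of $u_j$. Hence $G_r$ is an integer matrix with entries of absolute value at most $\kappa W^{2\kappa}$. The entries of $C_{r+1}$ are ratios of minors of $G_r$, so their bit length is polynomial, uniformly in $r$. The vector $\phi_r(z)$ is obtained from at most $\kappa$ matrix multiplications with these entries and those of $z$, so it also has polynomial bit length. All the linear systems above can therefore be formed and solved in polynomial time.

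**Reading off the gates.** Equation (3.4) now evaluates the power sums at points of our choice. We finish as in sparse interpolation [BT88]. Take
$$z^*=\bigl(1,\,2W+1,\,(2W+1)^2,\dots,(2W+1)^{n-1}\bigr),\qquad s_j=(u_j\cdot z^*)^2 .$$
From $G_0,\dots,G_{\kappa-1}$ we obtain $\sum_js_j^{\,l}$ for $l=1,\dots,\kappa$. Newton's identities give the polynomial $\prod_j(t-s_j)$, which we factor over $\mathbb Q$ in polynomial time [LLL82]. The expansion of $\sqrt{s_j}$ in base $2W+1$ with digits in $\{-W,\dots,W\}$ is unique, and its digit vector is $u_j$ or $-u_j$. ∎

### 3.3 Random inputs

Section 4 will have to discard some examples. We therefore allow a set $\Omega$ of usable inputs.

**Lemma 7 (random inputs determine small spaces).** *Let $\mathcal P$ be a space of polynomials of dimension at most $D$. Suppose that $\Pr[x\in\Omega,\ p(x)\ne0]\ge\lambda>0$ for every nonzero $p\in\mathcal P$. Among $m\ge2D/\lambda$ independent inputs, those in $\Omega$ determine $\mathcal P$ with probability at least $1-e^{-m\lambda/8}$.*

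*Proof.* Reveal the inputs in order, and track the subspace of $\mathcal P$ that vanishes on the usable inputs seen so far. Call a step successful if this subspace is already zero or its dimension drops. If the subspace is nonzero, apply the hypothesis to any nonzero member. This shows that each step succeeds with conditional probability at least $\lambda$.

The number of successes therefore dominates a binomial variable with parameters $m,\lambda$. If the final subspace is nonzero, there were fewer than $D\le m\lambda/2$ successes. The Chernoff bound gives the claim. ∎

The polynomials in $\mathcal P_0,\dots,\mathcal P_{\kappa-1}$ have degree at most $2\kappa$. If $\mu$ is $1/(4\kappa)$-spread and every input is usable, we may take $\lambda=1/2$. Then $O(\kappa^2n^2+\log(1/\delta))$ inputs satisfy the hypothesis of Theorem 6 with probability at least $1-\delta$.

## 4 Exact learning of fixed-point networks

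We now obtain the data needed by Theorem 6 from ordinary labelled examples. Section 4.1 decodes a single label, Section 4.2 assembles the learner, and Section 4.3 gives two extensions.

**Results (informal).**

- *Lemma 9. One accurate label reveals the net coefficient attached to each absolute preactivation.*
- *Theorem 11. Every fixed-point network can be recovered exactly from random examples in polynomial time.*

### 4.1 Decoding a single label

Put $\theta=e^{1/q}$ and $T=nWB$, so that $|u_j\cdot\bar x|\le T$. For an integer $t$, define the rational function
$$\rho_t(Z)=\frac{Z^t-1}{Z^t+1}.$$
Then $\rho_{-t}=-\rho_t$ and $\rho_t(\theta)=\tau(t/q)$. The *symbolic output* of the reduced form (2.1) at $x$ is
$$R_x(Z)=c_0(x)+\sum_{j=1}^\kappa c_j(x)\,\rho_{u_j\cdot\bar x}(Z)=\gamma_0(x)+\sum_{t=1}^T\gamma_t(x)\,\rho_t(Z), \tag{4.1}$$
where
$$\gamma_0(x)=c_0(x),\qquad \gamma_t(x)=\sum_{j:\,|u_j\cdot\bar x|=t}\operatorname{sgn}(u_j\cdot\bar x)\,c_j(x)\quad(t\ge1). \tag{4.2}$$
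By construction, $f(x)=R_x(\theta)$. Since $\theta$ is transcendental, this one number determines $R_x$. The next lemma, proved in Appendix A, makes the recovery efficient.

**Lemma 8 (a rational function from one value).** *Let $R=P/Q$, where $P,Q\in\mathbb Z[Z]$, $Q\neq0$, have degree at most $D$ and coefficients of absolute value at most $H$, with $D,H\ge1$. There is $\nu=O(qD^2(D+\log H))$ such that $R$ can be computed from $D,H,q$ and any rational $y$ with $|y-R(\theta)|\le2^{-\nu}$. The running time is polynomial in $D$, $q$, $\log H$ and the length of $y$.*

**Lemma 9 (decoding a label).** *If $c_0(x),\dots,c_\kappa(x)$ have height at most $H$, then $\gamma_0(x),\dots,\gamma_T(x)$ can be computed from a label with $\mathrm{poly}(N,\log H)$ bits, in time $\mathrm{poly}(N,\log H)$.*

*Proof.* Write the first expression in (4.1) over a common denominator. Numerator and denominator have degree at most $kT$ and integer coefficients of absolute value at most $(k+1)2^kH$. So Lemma 8 recovers $R_x$.

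The functions $1,\rho_1,\dots,\rho_T$ are linearly independent. Indeed, take a linear combination and let $t\ge1$ be the largest index with a nonzero coefficient. The function $\rho_t$ has a pole at $e^{\mathrm i\pi/t}$, whereas no $\rho_s$ with $1\le s<t$ has a pole there. So the combination is nonzero.

After clearing denominators, (4.1) is therefore a rational linear system of polynomial size with the unique solution $(\gamma_t(x))_t$. ∎

### 4.2 Recovering the network

The next statement allows arbitrary rational-valued coefficient functions. The algorithm discards their values and gives every observed preactivation weight one. This is why cancellations among the output weights cannot affect the matrices (3.3).

Call an input $x$ *good* if $c_1(x),\dots,c_\kappa(x)$ are nonzero and the numbers $|u_j\cdot\bar x|$ are nonzero and pairwise distinct.

**Proposition 10 (gate recovery).** *Let $f$ have a reduced form (2.1) in which $c_0(x),\dots,c_\kappa(x)$ are rational of height at most $H$ for every input. Suppose that*
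$$\Pr[c_1(x)\cdots c_\kappa(x)\ne0]\ge\beta>0$$
*and that $\mu$ is $\beta/(6k^2)$-spread. Given $H$, $\beta$ and*
$$m=\left\lceil\frac{4k^2n^2+16\ln((k+1)/\delta)}{\beta}\right\rceil$$
*examples with $\mathrm{poly}(N,\log H)$ bits, an algorithm running in time $\mathrm{poly}(N,\log H,m)$ achieves the following with probability at least $1-\delta$. It finds $\kappa$, the gates up to order and signs, and the set $X$ of good inputs in the sample. Moreover, $X$ determines the space of polynomials of degree at most two.*

*Proof.* The polynomial
$$\Delta(x)=\prod_j(u_j\cdot\bar x)\prod_{i<j}\bigl((u_i-u_j)\cdot\bar x\bigr)\bigl((u_i+u_j)\cdot\bar x\bigr)$$
is nonzero, because the form is reduced. Its degree is at most $\kappa^2$. If $p\ne0$ has degree at most $2k$, then $p\Delta$ has degree at most $3k^2$. Hence
$$\Pr[x\text{ is good and }p(x)\ne0]\ge\beta-3k^2\cdot\frac{\beta}{6k^2}=\frac\beta2 .$$

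Apply Lemma 7 with $\lambda=\beta/2$ to $\mathcal P_0,\dots,\mathcal P_{\kappa-1}$ and to the polynomials of degree at most two. These spaces do not depend on the sample, and each has dimension at most $k^2n^2$. With probability at least $1-\delta$, the set $X$ determines all of them. Assume that this happens. In particular, $X$ is nonempty.

Decode every label by Lemma 9, and put
$$J(x)=\{t\ge1:\gamma_t(x)\ne0\}.$$
By (4.2), $|J(x)|\le\kappa$, with equality exactly when $x$ is good. Thus $\kappa$ is the largest observed value of $|J(x)|$, and $X$ consists of the inputs attaining it. For these inputs, $J(x)=\{|u_j\cdot\bar x|\}_{j\le\kappa}$. If $\kappa\ge1$, Theorem 6 now returns the gates. ∎

**Theorem 11 (exact learning).** *Let $f$ be any fixed-point network of width $k$, and let $\mu$ be any $1/(8k^2)$-spread distribution. From $O(k^2d^2+\log(1/\delta))$ examples with $\mathrm{poly}(N)$ bits, a deterministic algorithm outputs a reduced form of $f$ with probability at least $1-\delta$ over the sample. It runs in time $\mathrm{poly}(N,\log(1/\delta))$. The output has width at most $k$ and equals $f$ on all of $\mathbb R^d$.*

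*Proof.* Take the reduced form constructed in Section 2.1. The product $c_1\cdots c_\kappa$ is a nonzero polynomial of degree at most $2k$, so it vanishes with probability at most $1/4$. Proposition 10 therefore applies with $\beta=3/4$ and $\log H=\mathrm{poly}(N)$.

Replacing $(u_j,c_j)$ by $(-u_j,-c_j)$ does not change (2.1). We may thus assume that the signs of the gates are those returned by the algorithm. For $x\in X$, equation (4.2) gives
$$c_0(x)=\gamma_0(x),\qquad c_j(x)=\operatorname{sgn}(u_j\cdot\bar x)\,\gamma_{|u_j\cdot\bar x|}(x).$$
Since $X$ determines the polynomials of degree at most two, one linear system for each $j$ recovers $c_j$. ∎

### 4.3 Softplus networks and deep networks

**Corollary 12 (softplus networks).** *The same sample, precision and time bounds suffice to recover exactly any function*
$$f(x)=\frac1q\sum_{j=1}^ka_j\ln\bigl(1+e^{u_j\cdot\bar x/q}\bigr)$$
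*with nonzero gates $u_j\in\{-W,\dots,W\}^n$ and integers $|a_j|\le W$, under any $1/(8k^2)$-spread distribution.*

*Proof.* Put $t_j=u_j\cdot\bar x$ and $U_x(Z)=\prod_j(1+Z^{t_j})^{a_j}$. Then $e^{qf(x)}=U_x(\theta)$. The function $U_x$ is a ratio of integer polynomials of degree at most $kWT$ with coefficients at most $2^{kW}$. Since $|qf(x)|\le kW(T+1)$, exponentiating the label loses only polynomially many bits. Lemma 8 therefore recovers $U_x$.

We can then compute
$$\frac{Z\,U_x'(Z)}{U_x(Z)}=\sum_ja_jt_j\,\frac{1+\rho_{t_j}(Z)}2 .$$
This is the symbolic output of the fixed-point network $g(x)=\sum_ja_j(u_j\cdot\bar x)\,\sigma(u_j\cdot\bar x/q)$. The algorithm of Theorem 11 uses labels only through symbolic outputs, so it recovers a reduced form of $g$.

In this form, $c_0(x)=\frac12\sum_ja_j\,u_j\cdot\bar x$. A gate $u$ has coefficient $\frac12A_u\,u\cdot\bar x$, where $A_u=\sum_{j:u_j=\pm u}a_j$. Finally, the identity $\ln(1+e^t)=t/2+\ln(2\cosh(t/2))$ gives
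$$f(x)=\frac{c_0(x)}{q^2}+\frac1q\sum_uA_u\ln\Bigl(2\cosh\frac{u\cdot\bar x}{2q}\Bigr),$$
with the sum taken over the recovered gates. ∎

Next, let $f(x)=F(h(x))$, where $h_j(x)=\sigma(u_j\cdot\bar x/q)$ for $j\le k$. Assume that the gates lie in $\{-W,\dots,W\}^n$, are nonzero, and are distinct up to sign. Let $F$ be a ReLU network of any depth, with rational weights and description length at most $L$.

Given $x$, replace each ReLU by the identity if its input at $h(x)$ is positive, and by zero otherwise. This produces an affine function $F_x$. Call $x$ *live* if all $k$ slopes of $F_x$ are nonzero.

**Corollary 13 (first layer of a deep network).** *If inputs are live with probability at least a known $\beta>0$, and $\mu$ is $\beta/(6k^2)$-spread, then the gates can be recovered up to order and signs, with probability at least $1-\delta$, in time $\mathrm{poly}(N,1/\beta,\log(1/\delta))$.*

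*Proof.* We have $f(x)=F_x(h(x))$, and the coefficients of $F_x$ have height $2^{\mathrm{poly}(L)}$. Substituting $\sigma=(1+\tau)/2$ gives a reduced form in which $c_j(x)$ is half the $j$-th slope of $F_x$. Proposition 10 applies. ∎

## 5 Limits of efficient learning

Section 5.1 shows that quantization does not make the problem easy for statistical methods. Section 5.2 examines the hypotheses of Theorem 11.

**Results (informal).**

- *Theorem 14. The networks of Theorem 11 are exponentially hard for statistical queries that are Lipschitz in the label.*
- *Theorem 15. Four natural extensions of Theorem 11 are each at least as hard as learning juntas.*

### 5.1 Separation from statistical queries

A *Lipschitz query* is a function $\varphi(x,y)\in[-1,1]$ that is $1$-Lipschitz in $y$. An oracle with tolerance $\eta$ returns $\mathbb E\,\varphi(x,f(x))$ up to an error of at most $\eta$. We use periodic ridge functions, as in [SVWX17], and the orthogonality argument of [BFJKMR94].

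**Theorem 14 (statistical query separation).** *Let $k=2d$ and $B=8k^2$, and let $\mu$ be uniform on $\{0,\dots,B-1\}^d$. There is a family of fixed-point sigmoid networks of width $k$, with $N=\mathrm{poly}(d)$, for which reaching $L^2(\mu)$ error at most $1/2$ with probability $1/2$ requires $\Omega(2^{d/3})$ Lipschitz queries of tolerance $\eta=2^{-d/3}$.*

This distribution is $1/(8k^2)$-spread, so Theorem 11 learns the family in polynomial time.

*Proof.* For nonzero $s\in\{0,1\}^d$, define
$$\chi_s(x)=(-1)^{\lfloor2s\cdot x/B\rfloor},\qquad f_s(x)=1+2\sum_{j=1}^{2d-1}(-1)^j\,\sigma\bigl(d\,(2s\cdot x-jB+1)\bigr).$$
The $j$-th sigmoid is within $e^{-d}$ of the indicator of $s\cdot x\ge jB/2$. Hence $|f_s-\chi_s|\le4de^{-d}\le\eta/2$ on the support of $\mu$, for large $d$.

If $s\ne s'$, the matrix with rows $s,s'$ has a $2\times2$ minor equal to $\pm1$. So $s\cdot x$ and $s'\cdot x$ are independent and uniform modulo $B$. The functions $\chi_s$ are therefore orthonormal.

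Given a query, write $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$ for $y=\pm1$, where $|\varphi_1|\le1$. By Bessel's inequality, $|\mathbb E\,\varphi_1\chi_s|>\eta/2$ for at most $4/\eta^2$ vectors $s$. For all other targets $f_s$, the number $\mathbb E\,\varphi_0$ is a valid answer. Let the oracle give this answer whenever it is valid.

Fix the random choices of a learner that makes $m$ queries. All but $4m/\eta^2$ targets produce the same transcript. For large $d$, distinct targets are more than $1$ apart in $L^2(\mu)$, so the resulting hypothesis is within $1/2$ of at most one of them. For a uniformly random target, the success probability is at most $(4m/\eta^2+1)/(2^d-1)$. ∎

### 5.2 Reductions from learning juntas

In the *junta problem*, an unknown function $g:\{0,1\}^d\to\{0,1\}$ depends on at most $r=\lfloor\log_2d\rfloor$ coordinates. It must be learned to error $\varepsilon$ from uniform examples. The algorithms of [MOS04, Val15] take time $d^{\Theta(r)}$, and it is widely conjectured that time $\mathrm{poly}(d,1/\varepsilon)$ is impossible.

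For the next theorem a weak notion of learning suffices. The learner may take time polynomial in $1/\varepsilon$. With high probability, it must output an efficiently evaluable $\hat f$ such that $\Pr_{x\sim\mu}[|\hat f(x)-f(x)|>1/4]\le\varepsilon$.

**Theorem 15 (junta barriers).** *The junta problem is solvable in polynomial time if there is a polynomial-time learner for the setting of Theorem 11 with any one of the following changes:*

1. *the inputs are uniform on $\{0,1\}^d$;*
2. *$\sigma$ is replaced by the ReLU;*
3. *the labels have only $N^{o(1)}$ bits;*
4. *running time and label length are polynomial in $\log W$ instead of $W$.*

*Proof.* Let $I$ be a set of $r$ coordinates containing the relevant ones, and let $\mathcal A\subseteq\{0,1\}^I$ be the set of patterns accepted by $g$. We may assume that $d$ is large.

**Change 1.** We make the hidden units cancel exactly, in the spirit of the constructions for Boltzmann machines in [BKMM18]. For $x_i\in\{0,1\}$,
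$$Z^{x_i}-1=(Z-1)x_i,\qquad Z-Z^{x_i}=(Z-1)(1-x_i).$$
Consequently,
$$\sum_{\pi\in\mathcal A}\ \prod_{i:\pi_i=1}(Z^{x_i}-1)\prod_{i:\pi_i=0}(Z-Z^{x_i})=(Z-1)^r\,g(x).$$
The left side expands into at most $4^r\le d^2$ terms $\pm Z^{w\cdot x+b}$, with $w\in\{0,1\}^d$ and $0\le b\le r$. Apply the linear map $Z^t\mapsto\sigma(t)$ to both sides. This gives a sigmoid network that equals $c\,g(x)$ on the cube, where
$$c=\sum_{t=0}^r(-1)^{r-t}\binom rt\sigma(t).$$

The number $c$ is the value at $e$ of a rational function of degree $O(r^2)$ with coefficients $2^{O(r)}$. This function is nonzero by the independence shown in Lemma 9. Lemma 16 in Appendix A then gives $|c|\ge2^{-\mathrm{poly}(r)}$. After multiplying the output weights by a known integer with $\mathrm{poly}(r)$ bits, we may assume that $|c|\ge1$.

Labels of any required precision can now be computed from $g(x)$. Rounding $\hat f(x)/c$ predicts $g(x)$.

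**Changes 2–4.** We use a smoothed cube, as in [DSV23]. Put $k=2d$, $s=8k^2$ and $M=4ds$. Given a junta example $(z,g(z))$, form $x=Mz+\xi$, where $\xi$ is uniform on $\{0,\dots,s-1\}^d$. The distribution of $x$ is $1/(8k^2)$-spread.

For $\pi\in\mathcal A$, define the integer affine form
$$t_\pi(x)=\frac M2-\sum_{i:\pi_i=0}x_i-\sum_{i:\pi_i=1}(M-x_i).$$
The noise contributes at most $ds=M/4$ in absolute value. So $t_\pi(x)\ge1$ if $z_I=\pi$, and $t_\pi(x)\le-1$ otherwise. For every positive integer $\Lambda$, it follows that
$$g(z)=\sum_{\pi\in\mathcal A}\bigl(\mathrm{ReLU}(t_\pi(x))-\mathrm{ReLU}(t_\pi(x)-1)\bigr),\qquad \Bigl|g(z)-\sum_{\pi\in\mathcal A}\sigma(\Lambda t_\pi(x))\Bigr|\le de^{-\Lambda}.$$
Both networks have width at most $k$.

For change 2, $g(z)$ is the exact label of the ReLU network. For change 3, take $\Lambda=d$. Then $N=\mathrm{poly}(d)$, and $g(z)$ is a valid label for every precision up to $d$ bits, which exceeds $N^{o(1)}$. For change 4, take $\Lambda=2^d$. Then $\log W=O(d)$, and $g(z)$ is a valid label for every precision polynomial in $d$.

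In each case, run the learner on the pairs $(x,g(z))$. To predict $g(z)$, round $\hat f(Mz+\xi)$ with fresh noise $\xi$. ∎

## 6 Conclusion and outlook

### 6.1 Summary of results

**Correspondence retrieval.** The span of the $r$-th tensor powers of the gates confines the next even moment tensor to a space of polynomial dimension. Symmetry and the data single out that tensor, which in turn reveals the next span. No independence among the gates is needed.

**Exact learning.** The output of a fixed-point sigmoid network is a rational function evaluated at $e^{1/q}$. Recovering that function exposes the hidden layer up to order and signs, and correspondence retrieval then gives the network.

**Limits.** The algorithm depends on digits of the label that noise-tolerant methods cannot use. If juntas are hard, sigmoid and SiLU networks are efficiently learnable in a setting where ReLU networks are not.

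### 6.2 Outlook

**What happens for continuous inputs or real weights?** Our running time is polynomial in the number of grid points per axis, because the degree of the symbolic output grows with it. Refining the grid therefore does not give an efficient algorithm for continuous Gaussian inputs. Theorem 6 depends only polynomially on bit lengths, so the decoding step is the obstacle.

**How much precision is needed?** Lemma 8 is applied with degree $knWB$, which leads to labels far longer than those used in practice. Theorem 15 indicates that some polynomial number of bits is necessary. We do not know the best exponent.

**Which other activations can be decoded?** A second sigmoid layer produces iterated exponentials, to which the transcendence measure used here does not apply. For other activations in a single layer, the missing ingredient is a quantitative linear independence bound for their values on a grid.

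## Appendix A. Transcendence and lattice toolbox

### A.1 Two cited results

The *length* of a polynomial is the sum of the absolute values of its coefficients.

**Transcendence measure of $e$** [Cij74, Theorem 1]. There is an effective absolute constant $C_0$ such that every nonzero $F\in\mathbb Z[Z]$ of degree at most $D$, with coefficients of absolute value at most $H$ and $D,H\geq 1$, satisfies
$$|F(e)|\ge\exp\bigl(-C_0D^2(D+\ln H)\bigr).$$

**Lattice reduction** [LLL82]. Given a basis of an integer lattice of rank $s$, one can find in polynomial time a nonzero lattice vector whose Euclidean norm is at most $2^{(s-1)/2}$ times that of a shortest nonzero vector.

**Lemma 16 (transcendence measure of $e^{1/q}$).** *There is an absolute constant $C$ such that every nonzero $E\in\mathbb Z[Z]$ of degree at most $D\geq1$ and length at most $\Lambda$ satisfies*
$$|E(\theta)|\ge\exp\bigl(-CD^2(D+q\ln\Lambda)\bigr).$$

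*Proof.* Consider $\prod_{\zeta^q=1}E(\zeta Z)$. Its coefficients are algebraic integers fixed by every automorphism of the $q$-th cyclotomic field, so they are integers. It is also unchanged when $Z$ is multiplied by a $q$-th root of unity. Hence it equals $F(Z^q)$ for a nonzero integer polynomial $F$ of degree at most $D$ and length at most $\Lambda^q$.

At $Z=\theta$, each factor has absolute value at most $\Lambda\theta^D$. Therefore $|F(e)|\le|E(\theta)|\,\Lambda^qe^D$. The transcendence measure of $e$ gives the claim with $C=C_0+1$. ∎

### A.2 Proof of Lemma 8

We adapt the lattice of [RD26, Appendix A.2] so that the numerator and the denominator are both unknown.

**Parameters.** Put $s=2D+2$ and $K=3sH\,2^s$. Let $\epsilon_*$ be the lower bound in Lemma 16 for degree $2D$ and length $s^2HK$. Choose a power of two $A$ such that
$$A>\frac{3s^2HK\,3^D}{\epsilon_*},\qquad \log A=O\bigl(qD^2(D+\log H)\bigr),$$
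and set $\nu=\lceil\log_2(A\,3^D)\rceil$.

**The lattice.** For $0\le i\le D$, compute an integer $p_i$ within $1$ of $A\theta^i$ and an integer $p_i'$ within $1$ of $Ay\theta^i$. This takes polynomial time. Since $\theta^i\le3^D$, the integer $p_i'$ is within $2$ of $AR(\theta)\theta^i$.

Identify $v\in\mathbb Z^s$ with the coefficients of two polynomials $\tilde P,\tilde Q$ of degree at most $D$, and put
$$\ell(v)=\sum_i\tilde P_i\,p_i-\sum_i\tilde Q_i\,p_i' .$$
The vectors $(v,\ell(v))$ form an integer lattice of rank $s$, and
$$\bigl|\ell(v)-A\bigl(\tilde P(\theta)-R(\theta)\tilde Q(\theta)\bigr)\bigr|\le2s\|v\|_\infty. \tag{A.1}$$

**A short vector exists.** For $(\tilde P,\tilde Q)=(P,Q)$, inequality (A.1) gives $|\ell(v)|\le2sH$. The corresponding lattice vector is nonzero and has norm at most $3sH$. Lattice reduction therefore returns a nonzero vector of norm at most $K$. From now on, $\tilde P,\tilde Q$ denote its polynomials.

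**Every such vector is correct.** By (A.1),
$$|\tilde P(\theta)-R(\theta)\tilde Q(\theta)|\le\frac{3sK}{A}.$$
The integer polynomial $E=\tilde PQ-P\tilde Q$ has degree at most $2D$ and length at most $s^2HK$. Since $|Q(\theta)|\le sH3^D$,
$$|E(\theta)|=|Q(\theta)|\,\bigl|\tilde P(\theta)-R(\theta)\tilde Q(\theta)\bigr|\le\frac{3s^2HK\,3^D}{A}<\epsilon_* .$$
Lemma 16 forces $E=0$. If $\tilde Q$ were zero, then $\tilde P$ would be zero too, and so would the lattice vector. Hence $\tilde Q\ne0$ and $R=\tilde P/\tilde Q$. All entries of the lattice basis have polynomial bit length, which gives the stated running time. ∎
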